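# A Short Proof of Existence and Regularity for Gradient Constrained Optimal Control in Polygonal and Polyhedral Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note deals with distributed control of the Dirichlet problem for the Poisson equation on a bounded polygonal or polyhedral domain in $\mathbb R^n$, $n=2,3$, under a pointwise bound on the gradient of the state. The controls are either uniformly bounded or penalized in $L^r$ with $r>n$. Wollner showed that, if the problem is feasible, it has a unique solution whose state lies in $W^{2,t}$ for some $t>2$. His proof rests on the singular expansions at corners, edges and vertices.

We prove the theorem without any expansion. One integration by parts and an inequality on circular arcs treat corners and edges together, and vertices follow by scaling. The only elliptic regularity result used is the Calderón–Zygmund estimate in a ball. Every $t>2$ below an explicit function of the corner or edge angles is admissible, provided it does not exceed the integrability exponent of the controls.

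**Key words.** optimal control, gradient constraints, polyhedral domains, Hardy inequality, regularity

**AMS subject classifications.** 49J20, 49N60, 35J25

## 1. Introduction

Our subject is the existence and regularity of optimal states when a pointwise bound is imposed on their gradient. On smooth domains such problems were analyzed by Casas and Fernández [3]; see [11] for algorithms and [7] for discretization. The usual setting is that every control produces a continuously differentiable state, and this fails at a reentrant corner.

Wollner [15] observed that the constraint itself restores regularity, and obtained the theorem that we reprove here. Finite element estimates for polygons are given in [14]. The argument in [15] expands the state into singular functions and shows that a bounded gradient forces their coefficients to vanish. For polygons it requires the $L^t$ corner theory of [9]. For polyhedra it requires vertex expansions in Laplace–Beltrami eigenfunctions, edge expansions with coefficients given by convolutions, and the theory combining the two [6, 10]. We know of no other proof. The one below needs none of these results.

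Let $\Omega\subset\mathbb R^n$, $n=2,3$, be a bounded polygonal or polyhedral domain, meaning that $\partial\Omega$ is a finite union of segments or triangles, respectively. Slits and other non-Lipschitz configurations are allowed. With $(\cdot,\cdot)$ and $\|\cdot\|$ denoting the $L^2$ product and norm, the problem reads

$$
\begin{gathered}
\min_{(q,u)\in L^r(\Omega)\times H^1_0(\Omega)} J(q,u)=\frac12\|u-u^d\|^2+\frac\alpha r\|q\|_{L^r}^r\\
\text{subject to}\qquad u=u_q,\qquad |\nabla u|^2\le\psi\ \text{ and }\ a\le q\le b\ \text{ a.e. in }\Omega .
\end{gathered}\tag{1.1}
$$

Here $u_f\in H^1_0(\Omega)$ is defined for $f\in L^2(\Omega)$ by

$$(\nabla u_f,\nabla\varphi)=(f,\varphi)\qquad\forall\,\varphi\in H^1_0(\Omega).\tag{1.2}$$

The data are $u^d\in L^2(\Omega)$ and constants $\alpha,\psi>0$, $2\le r<\infty$ and $-\infty\le a<b\le\infty$. As in [15], we suppose that $r>n$ or that both $a$ and $b$ are finite. Put $p=\infty$ if both are finite and $p=r$ otherwise. Then $p>n$, and the feasible set

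$$Q^{\rm feas}=\{q\in L^r(\Omega)\mid a\le q\le b,\ |\nabla u_q|^2\le\psi\ \text{a.e. in }\Omega\}$$

is contained in $L^p(\Omega)$. The reduced cost is $\hat J(q)=J(q,u_q)$.

A *wedge* of angle $\omega\in(0,2\pi]$ is a set congruent to

$$K=\{(\rho\cos\theta,\rho\sin\theta)\mid\rho>0,\ 0<\theta<\omega\}\times\mathbb R^{n-2}.$$

Its *edge* is $\{\rho=0\}$, a single corner if $n=2$. Its *faces* are $\{\theta=0\}$ and $\{\theta=\omega\}$, which for $\omega=2\pi$ are the two sides of the slit.

Near each boundary point, $\Omega$ coincides with a cone having its apex there. Except at finitely many *vertices*, which occur only for $n=3$, this cone is a wedge or a finite disjoint union of wedges. Only finitely many angles occur, and flat boundary points have $\omega=\pi$. We set

$$\kappa(\omega)=\frac{|\sin\omega|}{\omega}\quad(\omega\ne\pi,2\pi),\qquad \kappa(2\pi)=\frac1\pi,\qquad t_\Omega=\min\Big\{3,\ 2+2\min_{\omega\neq\pi}\kappa(\omega)\Big\},\tag{1.3}$$

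where the inner minimum runs over the angles of $\Omega$. Thus $0<\kappa<1$ and $2<t_\Omega\le3$.

**Remark 1.1.** *The individual tools of the proof are known.*

- *The identity in Lemma 2.2 is classical. For polyhedra see Grisvard [9] in the case of gradients and Costabel and Dauge [5] for vector fields. As Jerison and Kenig stress in [12], it is an a priori identity and does not by itself give $H^2$ regularity.*
- *Hardy inequalities obtained on arcs, followed by a small change of weight, are standard for scalar functions in Kondrat'ev's weighted spaces; see [2].*
- *Fields of the form $|\nabla u|^\varepsilon\nabla u$ are familiar from second order estimates for quasilinear equations [4]. Truncating a weight in order to absorb its derivative is Agmon's device [1].*
- *The covering argument that ends the proof of Lemma 2.3 is also standard. Khandelwal and Li [13, Proposition 3.1] use it to obtain $W^{2,t}$ estimates on polyhedra for $t$ near $1$ without spectral analysis.*

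*The observation added here is that a bounded gradient supplies the finiteness needed to run such a weighted argument on $\nabla u$, also at reentrant edges.*

Section 2 states the theorem, proves an inequality for vector fields, deduces regularity first in a wedge and then in $\Omega$, and concludes with the existence argument.

## 2. Existence

We will prove [15, Theorem 2.1] in the following explicit form.

**Theorem 2.1.** *Under the assumptions of Section 1, let $Q^{\rm feas}\neq\emptyset$. Then (1.1) has exactly one solution $(\overline q,\overline u)$, and*

$$\overline u\in W^{2,t}(\Omega)\cap H^1_0(\Omega)\qquad\text{whenever } 2<t<t_\Omega\text{ and } t\le p.$$

Such exponents exist because $t_\Omega>2$ and $p>2$. The condition $t\le p$ is automatic unless $n=2$, $r<3$ and one of the control bounds is infinite. In that case it is needed in [15] as well, where it enters the proof through [15, Lemma 2.2].

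From elliptic theory we take one fact. Let $D$ be a ball or half-ball of radius $R$, let $2D$ be its concentric double, and let $1<t<\infty$. Suppose that $u\in W^{1,t}(2D)$ and $\Delta u\in L^t(2D)$. For a half-ball, suppose also that $u=0$ on the flat side. Then $u\in W^{2,t}(D)$ and

$$\int_D|\nabla^2u|^t\le C(n,t)\int_{2D}\big(|\Delta u|^t+R^{-t}|\nabla u|^t\big).\tag{2.1}$$

Indeed, odd reflection and scaling reduce this to the unit ball. By the Calderón–Zygmund theorem [8, Theorem 9.9], the Newtonian potential maps $L^t(2D)$ boundedly into $W^{2,t}(2D)$. The difference between $u$ and the potential of $\Delta u$ is harmonic, so its Hessian on $D$ is controlled by its gradient on $2D$.

We begin with a lemma that involves no differential equation. Its point is that a field which is normal to two nonparallel faces must vary between them. For $n=2$, the curl and the cross product are the usual scalar ones. Matrices carry the Euclidean norm.

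**Lemma 2.2.** *Let $K$ be a wedge of angle $\omega\ne\pi$, and let $\kappa=\kappa(\omega)$. Let $V\in H^1(K)^n$ vanish near the edge and outside a bounded set, and let its trace on each face be normal to that face. If $\omega=2\pi$, assume also that $V|_{\theta=2\pi}=-V|_{\theta=0}$. Then*

$$\kappa^2\|V/\rho\|^2\le\|\nabla V\|^2=\|\operatorname{div}V\|^2+\|\operatorname{curl}V\|^2.\tag{2.2}$$

*Proof.* On almost every circular arc around the edge, $V$ is an absolutely continuous function of $\theta\in[0,\omega]$. We claim that

$$\kappa\omega\,|V(\theta)|\le|V(\theta)-V(0)|+|V(\theta)-V(\omega)|\le\int_0^\omega|\partial_\theta V|.\tag{2.3}$$

Only the first inequality needs proof. For $\omega=2\pi$ it is the triangle inequality, since $\kappa\omega=2$ and $V(0)+V(\omega)=0$. Otherwise, let $\beta_0,\beta_1\in[0,\pi/2]$ be the angles that $V(\theta)\neq0$ makes with the normal lines of the two faces. The angle between these lines is at most $\beta_0+\beta_1$ and has sine $|\sin\omega|$. Hence $\kappa\omega\le\sin\beta_0+\sin\beta_1$. The claim follows because the numbers $|V(\theta)|\sin\beta_i$ are the distances from $V(\theta)$ to the two lines, which contain $V(0)$ and $V(\omega)$ respectively.

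By (2.3) and the Cauchy–Schwarz inequality,

$$\kappa^2\int_0^\omega|V|^2\,d\theta\le\int_0^\omega|\partial_\theta V|^2\,d\theta\le\rho^2\int_0^\omega|\nabla V|^2\,d\theta .$$

Dividing by $\rho^2$ and integrating over all arcs gives the inequality in (2.2).

The equality in (2.2) says that $\Lambda(V,V)=0$, where

$$\Lambda(V,W)=\int_K\big(\operatorname{tr}(\nabla V\,\nabla W)-\operatorname{div}V\operatorname{div}W\big)=\sum_{i\ne j}\int_K\big(\partial_iV_j\,\partial_jW_i-\partial_jV_j\,\partial_iW_i\big).$$

Apply a partition of unity to the second argument, and cut off the first outside the support of each piece. It then suffices to treat two fields localized in an interior ball, or in a half-ball on whose flat side both are normal. The first expression for $\Lambda$ is invariant under rigid motions, so we may place that side in $\{x_n=0\}$. In every summand $i<n$ or $j<n$, so one of $W_i$, $V_j$ belongs to $H^1_0$. Approximating it by test functions and integrating by parts shows that the summand is zero. ∎

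The next lemma is the core of the proof. We write $K_R=K\cap B_R(0)$.

**Lemma 2.3.** *Let $K$ be a wedge of angle $\omega$. Let $2<t<\infty$, with $t<2+2\kappa(\omega)$ if $\omega\ne\pi$. Suppose that $u\in W^{1,\infty}(K_3)$ vanishes on the faces and that $f=-\Delta u\in L^t(K_3)$. Then*

$$\|\nabla^2u\|_{L^t(K_1)}\le C(n,\omega,t)\big(\|f\|_{L^t(K_3)}+\|\nabla u\|_{L^\infty(K_3)}\big).$$

*Proof.* For $\omega=\pi$ this follows from (2.1), so let $\omega\ne\pi$. If $\omega=2\pi$, the odd part of $u$ with respect to $x_2$ vanishes on all of $\{x_2=0\}$ and is covered by (2.1) on either side. In that case we may therefore assume that $u$ is even in $x_2$.

Normalize so that $\|f\|_{L^t}+\|\nabla u\|_{L^\infty}\le1$. Write $g=|\nabla u|$ and $t=2+2\varepsilon$, so that $0<\varepsilon<\kappa<1$.

*Step 1: a weighted inequality.* Let $w\ge0$ be Lipschitz, independent of $\theta$, and compactly supported in $B_3(0)\setminus\{\rho=0\}$. Consider

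$$V=wg^\varepsilon\nabla u .$$

By (2.1), the bounded field $\nabla u$ is of class $H^1$ up to the faces near the support of $w$. Since $\xi\mapsto|\xi|^\varepsilon\xi$ is $C^1$, we have $V\in H^1(K)^n$. Moreover $V$ is normal to the faces because $u$ vanishes there, and for $\omega=2\pi$ its two traces are opposite because $u$ is even. Thus Lemma 2.2 applies.

On $\{g=0\}$ we have $\nabla V=0$ a.e. On $\{g>0\}$ put $e=\nabla u/g$ and $h=g^{1+\varepsilon}\nabla w+\varepsilon wg^\varepsilon\nabla g$. The chain rule and $|V|=wg^{1+\varepsilon}$ give

$$\operatorname{div}V=h\cdot e-wg^\varepsilon f,\qquad\operatorname{curl}V=h\times e,\qquad(1+\varepsilon)h=g^{1+\varepsilon}\nabla w+\varepsilon\nabla|V| .$$

Since $(h\cdot e)^2+|h\times e|^2=|h|^2$ and $|\nabla|V||\le|\nabla V|$, the equality in (2.2) yields

$$(1+\varepsilon)\|\nabla V\|\le(1+\varepsilon)\|wg^\varepsilon f\|+\|g^{1+\varepsilon}\nabla w\|+\varepsilon\|\nabla V\| .$$

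We subtract the last term and use the inequality in (2.2) to obtain

$$\kappa\,\|wg^{1+\varepsilon}/\rho\|\le2\|wg^\varepsilon f\|+\|g^{1+\varepsilon}\nabla w\| .\tag{2.4}$$

*Step 2: choice of the weight.* Fix a radial $\chi\in C_c^\infty(B_3(0))$ with $0\le\chi\le1$ and $\chi=1$ on $B_2(0)$. For $N\ge1$ let

$$w=\chi\min\{\rho^{-\varepsilon},N\rho^{\varepsilon}\}.$$

This function tends to zero at the edge, so Step 1 applies to $(w-\sigma)_+$ for each $\sigma>0$. The truncation increases neither $w$ nor $|\nabla w|$. By monotone convergence as $\sigma\downarrow0$, (2.4) therefore holds for $w$ itself.

Now the gradient bound enters. Because $g\le1$,

$$Y:=\|wg^{1+\varepsilon}/\rho\|\le N\|\rho^{\varepsilon-1}\|_{L^2(K_3)}<\infty .$$

For any $\delta>0$ we have, almost everywhere,

$$
\begin{aligned}
g^{1+\varepsilon}|\nabla w|&\le\varepsilon\,wg^{1+\varepsilon}/\rho+|\nabla\chi|\,\rho^{-\varepsilon},\\
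wg^\varepsilon|f|&\le\delta\,wg^{1+\varepsilon}/\rho+\delta^{-\varepsilon}|f|^{1+\varepsilon}.
\end{aligned}
$$

The first line is the product rule. The second is clear where $|f|\le\delta g/\rho$, and elsewhere it follows from $wg^\varepsilon\le(g/\rho)^\varepsilon\le(|f|/\delta)^\varepsilon$.

The last terms of both lines are bounded in $L^2(K_3)$, because $\varepsilon<1$ and $2(1+\varepsilon)=t$. Hence (2.4) gives

$$\kappa Y\le(\varepsilon+2\delta)Y+C$$

with $C$ independent of $N$ and $u$. Choose $\delta=(\kappa-\varepsilon)/4$. As $Y$ is finite, we conclude that $Y\le C$. Letting $N\to\infty$, we get

$$\int_{K_2}\rho^{-t}|\nabla u|^t\le C.\tag{2.5}$$

*Step 3: second derivatives.* Consider the cell $K\cap\{1\le\rho\le2\}$, restricted to $0\le x_3\le1$ if $n=3$. Cover it by finitely many balls and half-balls $D$ that meet it, have radius at most $1/8$ and satisfy $2D\subset K$, with the flat sides lying in the faces. Translate these sets by integers along the edge if $n=3$, and then dilate them by $2^{-k}$, $k\ge1$. Keep those that meet $K_1$.

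The resulting sets cover $K_1$. Their doubles lie in $K_2$ and have bounded overlap, and on each double $\rho$ is comparable to the radius. Summing (2.1) and using (2.5), we find

$$\int_{K_1}|\nabla^2u|^t\le C\int_{K_2}\big(|f|^t+\rho^{-t}|\nabla u|^t\big)\le C.\qquad∎$$

Vertices need no analysis of their own, essentially because $|x|^{-t}$ is locally integrable in $\mathbb R^3$ for $t<3$.

**Lemma 2.4.** *Let $2<t<t_\Omega$ and $f\in L^t(\Omega)$. If $u=u_f$ satisfies $|\nabla u|\le M$ a.e. in $\Omega$, then $u\in W^{2,t}(\Omega)$ and*

$$\|u\|_{W^{2,t}(\Omega)}\le C(\Omega,t)\big(\|f\|_{L^t(\Omega)}+M\big).$$

*Proof.* The extension of $u$ by zero is Lipschitz with constant $M$, so only $\nabla^2u$ has to be estimated. By compactness, it suffices to find for each $x\in\overline\Omega$ a radius $R$ and a constant $C$ such that

$$\int_{\Omega\cap B_R(x)}|\nabla^2u|^t\le C\Big(\int_{\Omega\cap B_{3R}(x)}|f|^t+M^t\Big).\tag{2.6}$$

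At interior points this follows from (2.1). At boundary points other than vertices it follows from Lemma 2.3, rescaled and applied to each wedge at $x$. In both cases $R$ may be taken arbitrarily small, and the equation, the boundary condition and the gradient bound are used only in $B_{3R}(x)$.

Now let $n=3$ and let $x=0$ be a vertex. Choose $R$ so that $B_{3R}(0)$ contains no other vertex and $\Omega$ is conical in this ball. Put

$$A=\Omega\cap\{R/2\le|y|\le R\},\qquad A'=\Omega\cap\{R/4<|y|<2R\}.$$

Covering $\overline A$ by finitely many small balls of the kind just treated gives

$$\int_A|\nabla^2v|^t\le C\Big(\int_{A'}|\Delta v|^t+\|\nabla v\|_{L^\infty(A')}^t\Big)$$

for all $v\in W^{1,\infty}(A')$ that vanish on $\partial\Omega$ and have $\Delta v\in L^t(A')$. Apply this to $v(y)=2^ku(2^{-k}y)$, $k\ge0$, whose gradient is again bounded by $M$. A change of variables yields

$$\int_{2^{-k}A}|\nabla^2u|^t\le C\Big(\int_{2^{-k}A'}|f|^t+2^{-k(3-t)}M^t\Big).$$

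Each point lies in at most three of the sets $2^{-k}A'$, and $t<3$. Summation over $k$ proves (2.6). ∎

It remains to apply the direct method, as in [15].

*Proof of Theorem 2.1.* The map $q\mapsto u_q$ is linear and continuous from $L^r(\Omega)$ to $H^1_0(\Omega)$. Hence $Q^{\rm feas}$ is convex. It is also closed, since the constraints pass to the limit along a.e. convergent subsequences. The functional $\hat J$ is continuous, strictly convex and coercive on the reflexive space $L^r(\Omega)$. It therefore has exactly one minimizer $\overline q$ on the nonempty set $Q^{\rm feas}$, and $(\overline q,u_{\overline q})$ is the unique solution of (1.1).

If $2<t<t_\Omega$ and $t\le p$, then $\overline q\in L^t(\Omega)$. Lemma 2.4 with $M=\sqrt\psi$ gives $\overline u=u_{\overline q}\in W^{2,t}(\Omega)$. ∎

**Remark 2.1.** *Theorem 2.1 of [15] asks only for some $t>2$, and we have not optimized $t_\Omega$. For a planar corner of angle $3\pi/2$, Lemma 2.3 gives $t<2+4/(3\pi)$, whereas the expansion gives $t<3$. Likewise, we do not reprove the separate statement [15, Corollary 2.4] on exponents $t>3$ for special edge angles, which is used there for the three-dimensional optimality conditions.*

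**Remark 2.2.** *For $n=2$ and $2<t<t_\Omega$, Lemma 2.4 also yields the closed range property assumed for the optimality conditions in [15, Section 3]. Triangulating $\Omega$ shows that $W=W^{2,t}(\Omega)\cap H^1_0(\Omega)$ embeds compactly into $W^{1,\infty}(\Omega)$. Since $\Delta$ is injective on $W$, the usual compactness argument removes the term $M$ from the estimate. Thus $\|u\|_{W^{2,t}}\le C\|\Delta u\|_{L^t}$ for all $u\in W$.*
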